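# Distribution-Free Bounds on the Number of Stable Matchings in Task Assignment Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicity of stable outcomes is analyzed for task assignment games, in which a mobile crowdsensing platform (MCSP) allocates $N$ tasks to $K$ mobile units (MUs). The two utilities of an MU–task pair depend on the same effort and payment, so the classical theory of independent, uniformly random preferences does not apply. Here they may have any joint distribution, which may differ between task types, and only distinct pairs are assumed independent. For identically distributed MUs, the number of stable assignments times the fraction of idle MUs is shown to have expectation at most one. Hence, if $K>N$, there are on average at most $K/(K-N)$ stable assignments, and at most $N/(K-N)$ MUs have more than one stable task type. An $n\times n$ market with complete lists has on average at most $n^2$ stable matchings. The bounds hold at every market size and extend to heterogeneous MUs. They are attained up to constant factors by the cost-plus payments used in crowdsensing, for which the $n\times n$ expectation is asymptotic to $e^{-\pi^2/6}n^2$. The exact distribution of the cheapest stable cost is also obtained for exponential costs, and it does not depend on the MUs' preferences.

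## I. Introduction

In mobile crowdsensing, a platform pays the owners of mobile devices to carry out sensing tasks. Each device cares about its payment net of effort, and the platform cares about its revenue net of payments. Simon, Ortiz, Saad and Klein [1] model this conflict as a many-to-one matching game [2], [3]. They propose a decentralized learning algorithm whose target is a stable assignment.

As they note, stable assignments need not be unique. Their regret benchmark therefore refers to an unspecified stable task of each MU, and the analysis they build on [4] uses the worst one. In general there can be exponentially many stable assignments [5], [6]. This paper asks how far stability determines the outcome of such a game, and how efficient that outcome is.

### A. Research Challenges

*1) Coupled utilities:* A payment raises one utility and lowers the other. In the evaluation of [1], an MU is paid $1.1$ times its cost. When deadlines are met, each MU then prefers its most expensive task, while the MCSP prefers the cheapest MU. Other payment rules align the two sides. A useful theory must allow every such dependence.

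*2) Unknown distributions:* Task types differ in effort, revenue and supply, and the effort distributions are unknown. Guarantees should therefore be free of distributional constants and valid for finite markets.

### B. Related Works

Earlier results fall into three groups: i) uniform preferences, ii) short preference lists, and iii) structured correlation.

For independent uniform preferences, Knuth [5] expressed the probability of stability as an integral. Pittel [7] deduced that an $n\times n$ market has about $e^{-1}n\log n$ stable matchings on average. Ashlagi, Kanoria and Leshno [8] showed that one additional agent leaves only a vanishing fraction of agents with several stable partners. Pittel [9] found the expected number of stable matchings in these unbalanced markets. All these theorems rely on uniformity.

Motivated by the observations of Roth and Peranson [10], Immorlica and Mahdian [11] studied short random lists facing arbitrary preferences. They bounded the expected number of agents with several stable partners by $o(n)$, and by a constant when popularity is uniform. Kojima and Pathak [12] treated many-to-one markets under regularity conditions.

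Other works prove uniqueness in a continuum limit [13], describe the welfare of stable matchings under logit preferences [14], or bound the number of stable pairs under popularity models [15]. Strong agreement within each side can produce exponentially many stable matchings [16]. Correlation between the two sides has been examined by simulation [17]. To our knowledge, no polynomial bound on the expected number of stable matchings was known for arbitrary dependence between the two utilities of a pair.

We borrow three ideas. Conditioning on the matched pairs is due to Knuth [5]. Our displacement cycles are the rotations of Irving and Leather [6], which Mauras [18] also used to compute the probability that a matching is extremal. Growing a random forest by attaching roots follows Pitman [19]. The new step compares the probability of having no rotation with the probability that a further MU stays idle.

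### C. Contributions

- We prove a distribution-free inequality between the number of stable assignments and the number of idle MUs, for arbitrary capacities (Theorem 1). Almost all assigned MUs have a unique stable type whenever $K-N\to\infty$.
- We extend it to heterogeneous MUs. For short independent lists, we obtain a size-independent bound for nonuniform popularity and arbitrary MCSP rankings (Theorem 2).
- We bound the expected number of stable assignments polynomially without any imbalance (Theorem 3).
- We derive an exact law for the MCSP-optimal assignment and use it to quantify the cost of stability (Theorem 4).
- We determine the expected number of stable assignments under the payment rule of [1] with uniform costs. This shows that the bounds for homogeneous one-to-one markets have the best possible order (Theorem 5).

Section II gives the model and Section III the main tool. Section IV states the bounds, Section V treats cost-plus payments, and Section VI concludes. The proofs are in the appendices.

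## II. System Model

**Table I. Notation**

| Symbol | Description |
|---|---|
| $K$, $Z$ | Numbers of MUs and task types |
| $q_z$, $N$ | Tasks of type $z$, total number of tasks |
| $U_{k,z}$, $V_{k,z}$ | Utilities of MU $k$ and of the MCSP |
| $v_z(\mu)$ | Cutoff of type $z$ under assignment $\mu$ |
| $\mu^{\mathrm P}$ | MCSP-optimal stable assignment |
| $S$ | Number of stable assignments |
| $M$ | Number of stable pairs outside $\mu^{\mathrm P}$ |
| $D$ | Number of idle MUs |

### A. Mobile Units and Platform

The MCSP offers $q_z\ge1$ tasks of each type $z\in\{1,\dots,Z\}$, and $N=\sum_zq_z$. Each MU performs at most one task. If MU $k$ performs type $z$, it obtains $U_{k,z}$ and the MCSP obtains $V_{k,z}$. These are the expected utilities that are learned in [1]. An idle MU obtains $0$. The pair $(k,z)$ is *admissible* if both utilities are positive.

### B. Statistical Model

The game is drawn at random under two assumptions.

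- **(A1)** The $KZ$ vectors $(U_{k,z},V_{k,z})$ are independent. The two coordinates of a vector may be dependent in any way.
- **(A2)** The law of each $U_{k,z}$ has a density on $(0,\infty)$. For each $z$, the positive values among $V_{1,z},\dots,V_{K,z}$ are almost surely distinct.

Assumption (A2) excludes ties. The MUs are *homogeneous* if the law of $(U_{k,z},V_{k,z})$ depends only on $z$. This includes uniform preferences, logit choice among tasks of any popularity, aligned or opposed utilities, and incomplete lists.

### C. Problem Formulation: Task Assignment Game

An assignment $\mu$ is a set of admissible pairs that uses each MU at most once and each type $z$ at most $q_z$ times. Let $u_k(\mu)$ be the utility of MU $k$.

A type with $q_z$ MUs is *full*. Its *marginal MU* $k_z$ is the assigned MU with the smallest $V_{k,z}$, and its *cutoff* is $v_z(\mu)=V_{k_z,z}$. A type that is not full has cutoff $0$. We write $\mathbf v(\mu)$ for the vector of cutoffs.

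**Definition 1.** The pair $(k,z)$ *blocks* $\mu$ if $U_{k,z}>u_k(\mu)$ and $V_{k,z}>v_z(\mu)$. An assignment without blocking pairs is *stable*.

Idle MUs and vacant tasks may block, as in the deferred acceptance benchmark of [1]. We use two classical facts [2], [3].

- **(F1)** Stable assignments exist. Giving each MU the worse of its outcomes in two stable assignments yields a stable assignment. Hence one stable assignment, the MCSP-optimal $\mu^{\mathrm P}$, is worst for all MUs.
- **(F2)** All stable assignments have the same idle MUs and the same number of MUs at each type.

Let $S$ be the number of stable assignments and $D\ge K-N$ the number of idle MUs. Let $M$ count the pairs that belong to some stable assignment but not to $\mu^{\mathrm P}$. At most $M$ MUs have more than one stable type. Throughout, $\sum_\mu$ runs over the stable assignments.

## III. Displacement Cycles and Idle Mobile Units

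Suppose that a full type $z$ dismisses its marginal MU. Let $f_\mu(z)$ be the favorite type of this MU among those $y\ne z$ with
$$U_{k_z,y}>0\quad\text{and}\quad V_{k_z,y}>v_y(\mu).$$
Set $f_\mu(z)=0$ if there is no such type or if $z$ is not full. We call $f_\mu$ the *displacement map*.

For a map $f:\{1,\dots,Z\}\to\{0,\dots,Z\}$, let $\ell(f)$ be the length of its cycle if it has exactly one, and $0$ otherwise. The first lemma restates standard rotation theory.

**Lemma 1.** *The assignment $\mu^{\mathrm P}$ is the only stable assignment with an acyclic displacement map, and it has the largest cutoff at every type. Moreover, $M=\sum_\mu\ell(f_\mu)$.*

*Proof:* See Appendix A.

Thus there can be many stable assignments only if each is unlikely to be acyclic. The next lemma limits how unlikely this can be.

**Lemma 2.** *Let $0\le a_{z,y}\le b_y$ be measurable functions on $(0,\infty)$, with $\Lambda=\sum_y\int_0^\infty b_y<\infty$. Let $W_{z,y}\ge0$ be independent, with*
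$$\mathbb P(W_{z,y}\le u)=\exp\Big(-\int_u^\infty a_{z,y}\Big),\qquad u\ge0.$$
*Let $f(z)=\arg\max_yW_{z,y}$ if the maximum is positive, and $f(z)=0$ otherwise. Then*
$$\mathbb P(f\text{ acyclic})\ge e^{-\Lambda},\qquad \mathbb E\{\ell(f)\}\le(e^\Lambda-1)\,\mathbb P(f\text{ acyclic}).\tag{1}$$

*Proof:* See Appendix B.

The exponent is a sum over targets $y$, rather than over pairs $(z,y)$. The reason is that, while a forest grows, only one root can close a cycle by pointing to $y$.

To apply the lemma, define for $u,v\ge0$
$$F_{k,z}(u,v)=1-\mathbb P(U_{k,z}>u,\,V_{k,z}>v),\qquad h_{k,z}(u,v)=\partial_u\log F_{k,z}(u,v),$$
with $h_{k,z}=0$ where $F_{k,z}=0$. By (A2), $\int_u^\infty h_{k,z}(t,v)\,dt=-\log F_{k,z}(u,v)\in[0,\infty]$. Put
$$\Lambda(\mathbf v)=\sum_z\int_0^\infty\max_kh_{k,z}(u,v_z)\,du,\qquad r(\mathbf v)=e^{-\Lambda(\mathbf v)}.\tag{2}$$
For homogeneous MUs, $r(\mathbf v)=\prod_zF_{1,z}(0,v_z)$. This is exactly the probability that a new MU finds no admissible type whose cutoff it exceeds.

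Consider the weights $\omega_1(f)=1$ and $\omega_2(f)=\mathbb 1\{f\text{ acyclic}\}+\ell(f)$. By Lemma 1,
$$\sum_\mu\omega_1(f_\mu)=S,\qquad\sum_\mu\omega_2(f_\mu)=1+M.\tag{3}$$

**Proposition 1.** *For $\omega\in\{\omega_1,\omega_2\}$ and every measurable $g\ge0$,*
$$\mathbb E\Big\{\sum_\mu\omega(f_\mu)\,r(\mathbf v(\mu))\,g(\mathbf v(\mu))\Big\}\le\mathbb E\{g(\mathbf v(\mu^{\mathrm P}))\}.\tag{4}$$
*This also holds, with the same function $r$, in the game on any subset of the MUs.*

*Proof:* See Appendix B.

## IV. Multiplicity and Cost Analysis

### A. Homogeneous mobile units

**Theorem 1.** *For homogeneous MUs, any capacities and any utility distributions satisfying (A1) and (A2),*
$$\mathbb E\{SD\}\le K,\qquad\mathbb E\{(1+M)D\}\le K.\tag{5}$$
*In particular, if $K>N$, then*
$$\mathbb E\{S\}\le\frac K{K-N},\qquad\mathbb E\{M\}\le\frac N{K-N}.\tag{6}$$

*Proof:* See Appendix C.

For example, take $K=100$ and $N=75$. There are on average at most four stable assignments, and the best and worst stable benchmarks differ for at most three MUs. The same numbers hold for a million MUs at the same load. Inequality (5) also applies when $K\le N$ and incomplete lists leave some MUs idle.

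### B. Heterogeneous mobile units

Some comparability between the MUs is necessary. Consider $N/2$ disjoint uniform $2\times2$ markets, together with any number of MUs that have no admissible pair. Then $\mathbb E\{S\}=(9/8)^{N/2}$, however large $K$ is.

**Definition 2.** A set $J$ of MUs is *covering* if, for all $z$ and all $u,v\ge0$,
$$\int_u^\infty\max_kh_{k,z}(t,v)\,dt\le\sum_{j\in J}\int_u^\infty h_{j,z}(t,v)\,dt.$$
For $m\le K$, the MUs are *$m$-comparable* if every set of $m$ MUs is covering.

Homogeneous MUs are $1$-comparable. Appendix C verifies three further cases.

1. *Device classes.* If the MUs form homogeneous classes, any set with one MU from each class is covering.
2. *Bounded likelihood ratios.* Suppose that, for all $j,k,z$, the law of pair $(k,z)$ is at most $L$ times that of pair $(j,z)$. Then every set of at least $L^2$ MUs is covering.
3. *Logit rankings.* Suppose that the law of $U_{k,z}$ depends only on $z$, and that $V_{k,z}$ is independent of it with distribution function $v^{\beta_k}$ on $[0,1]$. The MCSP then ranks MUs by the logit rule with weights $\beta_k$. Every $J$ with $\sum_{j\in J}\beta_j\ge\max_k\beta_k$ is covering.

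**Theorem 2.** *Let $Y$ denote either $S$ or $1+M$.*

*(a) If $J$ is covering, then $\mathbb E\{Y\,\mathbb 1\{\text{all MUs in }J\text{ are idle}\}\}\le1$. If the MUs are $m$-comparable and $K-N\ge m$, then*
$$\mathbb E\{Y\}\le\binom Km\Big/\binom{K-N}m.$$

*(b) Let the $V_{k,z}$ be arbitrary fixed numbers satisfying (A2). Let the law of $U_{k,z}$ depend only on $z$, with $\alpha_z=\mathbb P(U_{k,z}>0)<1$. Then, for all $K$ and all capacities,*
$$\mathbb E\{Y\}\le\prod_z(1-\alpha_z)^{-1}.$$

*Proof:* See Appendix C.

In (b), if all $\alpha_z\le1/2$, the bound is at most $4^{\sum_z\alpha_z}$, and $\sum_z\alpha_z$ is the mean list length. Types are listed independently here, whereas [11] and [12] fix the list length. In this variant, their $o(n)$ becomes a constant, with no restriction on capacities.

### C. Games without imbalance

When no MU is idle, the worst-off MU can take the role of an idle one.

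**Theorem 3.** *(a) If all $q_z=1$ and the MUs are $m$-comparable, then $\mathbb E\{S\}\le\binom Km(N+1)^m$. If, in addition, all pairs are admissible and $K\le N$, then $N+1$ can be replaced by $N$. In particular, every homogeneous $n\times n$ market with complete lists satisfies*
$$\mathbb E\{S\}\le n^2.\tag{7}$$

*(b) For homogeneous MUs and arbitrary capacities, $\mathbb E\{S\}\le K+KZ\,(1+Z\log(K+1))$.*

*Proof:* See Appendix D.

### D. The cost of stability

**Theorem 4.** *Let the MUs be homogeneous, all pairs admissible, the $V_{k,z}$ atomless, and $d=K-N\ge0$. Then*
$$r(\mathbf v(\mu^{\mathrm P}))\sim\mathrm{Beta}(d+1,N).\tag{8}$$
*If $d\ge1$, then for every Borel set $B$,*
$$\mathbb E\Big\{\sum_\mu\mathbb 1\{r(\mathbf v(\mu))\in B\}\Big\}\le\frac Kd\,\mathbb P(\mathrm{Beta}(d,N)\in B).\tag{9}$$

*Proof:* See Appendix E.

Suppose now that all $q_z=1$, that the costs $C_{k,z}$ are standard exponential, and that the MCSP prefers cheaper MUs. Then $-\log r(\mathbf v(\mu))$ is the total cost of $\mu$. By (8), the cheapest stable assignment has mean cost
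$$\frac1{d+1}+\dots+\frac1K,$$
and its whole distribution is the same however $U_{k,z}$ depends on $C_{k,z}$. The case of aligned utilities with $K=N$ was studied in [20].

Let $K\to\infty$ with $N/K\to\rho\in(0,1)$. Then $\mathrm{Beta}(d,N)$ concentrates at $1-\rho$. By (9), the costs of all stable assignments converge to $-\log(1-\rho)$ in probability.

In comparison, the minimum cost of assigning all tasks has mean
$$\sum_{i,j\ge0,\ i+j<N}\frac1{(K-i)(N-j)}$$
by [21], [22]. The estimate in Appendix F shows that this tends to
$$\mathrm{Li}_2(\rho)=\int_0^\rho\frac{-\log(1-t)}t\,dt<-\log(1-\rho).$$
So the welfare optimality reported in the simulations of [1] does not follow from stability. Within this model, no payment rule closes the gap as long as the MCSP ranks MUs by cost.

## V. Results and Discussion for Cost-Plus Payments

In the *cost-plus game*, all $q_z=1$ and the costs are independent and uniform on $[0,1]$. An MU is paid $(1+\gamma)$ times its cost, so
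$$U_{k,z}=\gamma C_{k,z},\qquad V_{k,z}=w-(1+\gamma)C_{k,z},$$
where $\gamma>0$ and $w>1+\gamma$. The payment rule of [1] has $\gamma=0.1$. Since stability is ordinal, $S$ and $M$ have the same laws for any continuous cost distribution, provided all pairs remain admissible.

**Theorem 5.** *In the cost-plus game, the following hold as $K\to\infty$.*

*(a) Uniformly over $1\le N<K$,*
$$\mathbb E\{S\}=(1+o(1))\,\frac K{K-N}\,e^{-\mathrm{Li}_2(N/K)}.$$

*(b) If $K=N=n$, then $\mathbb E\{S\}=(e^{-\pi^2/6}+o(1))\,n^2$.*

*(c) If $1\le K-N=o(K)$, then $\mathbb E\{M\}\ge\frac1{50}\cdot\frac N{K-N}$ for all large $K$.*

*Proof:* See Appendix F.

Since $\mathrm{Li}_2\le\pi^2/6$ on $[0,1]$, the bounds (6) and (7) have the best possible order. Up to a constant factor, cost-plus payments maximize the expected number of stable assignments among all homogeneous one-to-one games with complete lists and $K\ge N$.

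For uniform preferences and $K=N+1$, the expectation is smaller by a logarithmic factor [9]. Parts (a) and (c) show that no such saving is available in general. In particular, the condition $K-N\to\infty$ is exactly what guarantees $\mathbb E\{M\}=o(N)$ for all distributions.

Part (a) also links multiplicity to efficiency. At load $\rho<1$, the logarithm of $\mathbb E\{S\}$ tends to $-\log(1-\rho)-\mathrm{Li}_2(\rho)$, which is the excess cost of stability found in Section IV-D.

**Table II. Limits computed from the formulas (exponential costs)**

| Load $\rho$ | Bound (6) on $\mathbb E\{S\}$ | Cost-plus $\mathbb E\{S\}$ | Stable cost / minimum cost |
|---|---|---|---|
| 0.50 | 2 | 1.12 | 1.19 |
| 0.75 | 4 | 1.50 | 1.42 |
| 0.90 | 10 | 2.73 | 1.77 |
| 0.99 | 100 | 20.4 | 2.90 |

Finally, the cost changes abruptly at $K=N$. A $\mathrm{Beta}(d,N)$ variable is an order statistic of $K-1$ uniform variables, so it is below $K^{-3}$ with probability at most $K^{-2}$. For uniform costs and $K>N$, combine this with (9) and $c\le-\log(1-c)$. With probability at least $1-1/K$, every stable assignment has total cost at most $3\log K$.

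If $N>K$, exchange the two sides and replace $C$ by $1-C$. With probability at least $1-1/N$, every stable assignment then costs at least $K-3\log N$. Thus one surplus MU gives almost the lowest possible cost per task, and one surplus task gives almost the highest.

## VI. Conclusion

We have shown that idle MUs limit the multiplicity of stable assignments, whatever the dependence between the two utilities of a pair. For homogeneous MUs, the resulting bounds contain no distributional constants, and cost-plus payments attain the main ones up to constant factors. With a proportional surplus of such MUs, stability fixes the task type of all but a bounded expected number of them, although it does not minimize the cost. These results assume independence between pairs. They describe the outcomes that a stable learning algorithm can reach, and make no claim about its speed.

## Appendix A: Proof of Lemma 1

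For stable assignments, write $\nu<\mu$ if $\nu\ne\mu$ and every MU weakly prefers $\mu$.

**A lower assignment forces a cycle.** Let $\nu<\mu$, and let $A\ne\emptyset$ be the set of types whose sets of MUs differ. Take $z\in A$. By (F2), some MU $k$ is at $z$ under $\mu$ but not under $\nu$. It strictly prefers $z$ to its outcome under $\nu$. Stability of $\nu$ and (A2) give $v_z(\nu)>V_{k,z}>0$. Thus $z$ is full under both assignments, and
$$v_z(\nu)>v_z(\mu)\qquad(z\in A).\tag{10}$$

In particular, the marginal MU $k_z$ of $\mu$ leaves $z$. By (F2), it has some type $y'$ under $\nu$. Then $y'\in A$, so $V_{k_z,y'}\ge v_{y'}(\nu)>v_{y'}(\mu)$. Hence $y=f_\mu(z)$ is nonzero and $U_{k_z,y}\ge U_{k_z,y'}$.

If $y\ne y'$, stability of $\nu$ gives $v_y(\nu)\ge V_{k_z,y}>v_y(\mu)$. In both cases $y\in A$. So $f_\mu$ maps $A$ into $A$, and has a cycle within $A$.

**A cycle gives a lower assignment.** Given a cycle of $f_\mu$, move $k_z$ to $f_\mu(z)$ for every $z$ on it. The moved MUs are worse off because $\mu$ is stable. The number of MUs at each type is unchanged, and no cutoff falls. An unmoved MU therefore cannot block. A moved MU cannot block with its old type, whose cutoff it no longer reaches. It cannot block with another type, by the definition of $f_\mu$. So the result is stable.

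These two steps show that $f_\mu$ is acyclic exactly when $\mu=\mu^{\mathrm P}$. The claim about cutoffs follows from (10).

**Counting pairs.** The sum $\sum_\mu\ell(f_\mu)$ counts the $(\mu,z)$ for which $f_\mu$ has a unique cycle and $z$ lies on it. Map each of them to $(k_z,z)$.

By the first step, every $\nu<\mu$ omits the pair $(k_z,z)$. Hence this pair is not in $\mu^{\mathrm P}$, and $\mu$ is minimal among the stable assignments that contain it. By (F1), such a minimal assignment is unique, so the map is injective.

Conversely, let $(k,z)$ be a stable pair outside $\mu^{\mathrm P}$, and take the minimal stable $\mu$ containing it. Then $f_\mu$ has a cycle. By minimality and the second step, every cycle moves $k$. Cycles are disjoint, so there is exactly one, it contains $z$, and $k=k_z$. The map is thus a bijection onto the pairs counted by $M$. ∎

## Appendix B: Proofs of Lemma 2 and Proposition 1

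**First inequality in (1).** At level $u$, draw the arc $z\to f(z)$ for every $z$ with $\max_yW_{z,y}>u$. As $u$ decreases from $\infty$ to $0$, this graph is a Markov jump process. A vertex $z$ without an outgoing arc acquires the arc $z\to y$ at rate $a_{z,y}(u)$.

Until a cycle appears, the graph is a forest whose roots are the vertices without an outgoing arc. A new arc $z\to y$ closes a cycle exactly when $z$ is the root of the tree containing $y$. The total rate of closing a cycle is therefore
$$\sum_ya_{\mathrm{root}(y),y}(u)\le\sum_yb_y(u).$$
Let $G(u)$ be the probability that there is no cycle at level $u$. It is absolutely continuous, with $G(\infty)=1$ and $G'\le G\sum_yb_y$ almost everywhere. Hence $G(0)\ge e^{-\Lambda}$.

**Second inequality in (1).** The values $f(z)$ are independent. Let $Q_{z,y}=\mathbb P(f(z)=y)$. Then $Q_{z,0}>0$, and for $y\ne0$,
$$\frac{Q_{z,y}}{Q_{z,0}}=\int_0^\infty a_{z,y}(u)\exp\Big(\sum_{y'}\int_0^ua_{z,y'}\Big)du\le\int_0^\infty b_y(u)\exp\Big(\sum_{y'}\int_0^ub_{y'}\Big)du=:\theta_y.$$
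Integration gives $\sum_y\theta_y=e^\Lambda-1$.

Fix $y$, and take a map whose only cycle contains $y$. Let $z$ be the predecessor of $y$ on this cycle, and redirect $z$ to $0$. The new map is acyclic, and the old map has at most $\theta_y$ times its probability. The operation is injective, because $z$ is recovered as the last nonzero vertex on the path from $y$. Therefore
$$\mathbb P(f\text{ has exactly one cycle, and it contains }y)\le\theta_y\,\mathbb P(f\text{ acyclic}).$$
Summing over $y$ proves the lemma. ∎

**Proof of Proposition 1.** Fix a set $\mu$ of pairs that respects the capacities, and condition on admissible values of these pairs. This fixes the utilities $u_k$, the cutoffs $\mathbf v$ and the marginal MUs.

Condition further on stability. This is the intersection, over the remaining pairs $(k,y)$, of the events
$$(U_{k,y},V_{k,y})\notin(u_k,\infty)\times(v_y,\infty).$$
Each event involves one pair, so these pairs remain independent.

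Assume first that $\Lambda(\mathbf v)<\infty$. For a full type $z$, with $k=k_z$ and $y\ne z$, put
$$W_{z,y}=U_{k,y}\,\mathbb 1\{U_{k,y}>0,\ V_{k,y}>v_y\}.$$
Set all other $W_{z,y}$ to zero. Distinct types have distinct marginal MUs, so these variables are conditionally independent. They define $f_\mu$ as in Lemma 2.

For $0\le u\le u_k$, the conditional probability of $W_{z,y}\le u$ is $F_{k,y}(u,v_y)/F_{k,y}(u_k,v_y)$. Lemma 2 thus applies with
$$a_{z,y}(u)=h_{k,y}(u,v_y)\,\mathbb 1\{u<u_k\},\qquad b_y(u)=\max_jh_{j,y}(u,v_y).$$
For both weights, it gives, under the conditioning,
$$r(\mathbf v)\,\mathbb E\{\omega(f_\mu)\}\le\mathbb P(f_\mu\text{ acyclic}).$$
This is trivially true when $\Lambda(\mathbf v)=\infty$ as well.

Multiply by $g(\mathbf v)$, integrate over the event that $\mu$ is stable, and sum over $\mu$. By Lemma 1, the right side becomes $\mathbb E\{g(\mathbf v(\mu^{\mathrm P}))\}$. The same functions $b_y$ work for any subset of the MUs. ∎

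## Appendix C: Proofs of Theorems 1 and 2

**Theorem 2(a).** Let $J$ be covering, and let $\sum'_\mu$ run over the stable assignments of the game without $J$. The stable assignments of the full game that leave $J$ idle are exactly those of the smaller game that no MU in $J$ blocks. Their displacement maps are the same in both games.

Given the smaller game, the probability that no MU in $J$ blocks $\mu$ is
$$\prod_{j\in J}\prod_zF_{j,z}(0,v_z(\mu))\le r(\mathbf v(\mu)),$$
by Definition 2 with $u=0$. By (F2), either all stable assignments leave $J$ idle or none does. Proposition 1 with $g=1$ now gives
$$\mathbb E\Big\{\mathbb 1\{J\text{ idle}\}\sum_\mu\omega(f_\mu)\Big\}\le\mathbb E\Big\{{\sum_\mu}'\omega(f_\mu)\,r(\mathbf v(\mu))\Big\}\le1.$$
With (3), this is the first claim. For $m$-comparable MUs, summing over all $J$ of size $m$ yields
$$\mathbb E\Big\{Y\binom Dm\Big\}\le\binom Km.\tag{11}$$
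The second claim follows from $D\ge K-N$.

**Theorem 1.** Take $m=1$ in (11), and use $D\ge K-N$ to obtain (6).

**Theorem 2(b).** Since $V_{k,z}$ is fixed, $h_{k,z}(u,v)$ is either $0$ or $\partial_u\log\mathbb P(U_{1,z}\le u)$. Hence $r(\mathbf v)\ge\prod_z(1-\alpha_z)$ for all $\mathbf v$. Apply (4) with $g=1$, together with (3). ∎

**The three covering cases.** For device classes, the maximum in Definition 2 is at each point one of the summands on the right.

For bounded likelihood ratios, $\partial_uF_{k,z}\le L\,\partial_uF_{j,z}$ almost everywhere and $F_{k,z}\ge F_{j,z}/L$. Hence $\max_kh_{k,z}\le L^2h_{j,z}$ for each $j$. Average this over $j\in J$.

For logit rankings, fix $z$ and $v\in[0,1]$. Put $c_k=1-v^{\beta_k}$ and $t=\mathbb P(U_{1,z}>u)$, so that $F_{k,z}=1-c_kt$. The function $h_{k,z}$ increases with $c_k$, so Definition 2 reduces to
$$\prod_{j\in J}(1-c_jt)\le1-t\max_kc_k.$$
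This holds at $t=0$, and at $t=1$ by the condition on the weights. The left side is convex on $[0,1]$ and the right side is linear, so it holds throughout. For $v>1$, all $h_{k,z}$ vanish.

## Appendix D: Proof of Theorem 3

**Part (a).** For a stable $\mu$, let $J$ consist of the $m$ MUs with the lowest utilities, breaking ties between idle MUs by index. Let $\sigma$ be the restriction of $\mu$ to $J$. There are at most $\binom Km(N+1)^m$ possible labels $(J,\sigma)$. If all pairs are admissible and $K\le N$, no MU is idle, so there are at most $\binom KmN^m$ labels. It suffices to show that each label belongs to at most one stable assignment in expectation.

Fix $(J,\sigma)$, and condition on all pairs involving the types used by $\sigma$. We may assume that the pairs of $\sigma$ are admissible. Let $u\ge0$ be the largest utility in $J$ under $\sigma$. Form a new game by deleting these types and replacing every remaining $U_{k,y}$ by $U_{k,y}-u$. It satisfies (A1) and (A2), and $J$ is still covering.

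Let $\mu$ have label $(J,\sigma)$, and make the MUs in $J$ idle. Every other assigned MU has $u_k(\mu)>u$, so its pair remains admissible. The remaining cutoffs are unchanged. A blocking pair $(k,y)$ in the new game would satisfy $U_{k,y}>\max\{u,u_k(\mu)\}$ and $V_{k,y}>v_y(\mu)$, so it would block $\mu$.

We obtain an injection into the stable assignments of the new game that leave $J$ idle. Their expected number is at most one by Theorem 2(a).

**Part (b).** Theorem 1 gives $\mathbb E\{S\,\mathbb 1\{D\ge1\}\}\le K$. When $D=0$, label a stable assignment by its worst-off MU $k$ and that MU's type $z$.

Fix $(k,z)$ and condition on $U_{k,z}=u>0$. Delete MU $k$ and one task of type $z$, and subtract $u$ from all MU utilities. As above, an assignment with this label restricts injectively to a stable assignment of the new game. Only the cutoff of $z$ can change, and it cannot fall.

In addition, MU $k$ must not block with any $y\ne z$. Given the new game and a stable assignment of it with cutoffs $\mathbf v$, this has probability
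$$\prod_{y\ne z}F_{1,y}(u,v_y)\le\frac{r'(\mathbf v)}{\mathbb P(U_{1,z}\le u)},$$
where $r'$ is the function (2) of the new game. Here we used $F_{1,z}(u,v)\ge\mathbb P(U_{1,z}\le u)$. By Proposition 1, the conditional expected number of assignments with this label is at most $1/\mathbb P(U_{1,z}\le u)$.

This number is also at most $(K+1)^Z$. Indeed, each cutoff has at most $K+1$ possible values, and the cutoffs determine a stable assignment: each MU takes its best admissible type whose cutoff it reaches. Averaging over $u$ gives at most
$$\int_0^1\min\{(K+1)^Z,1/t\}\,dt=1+Z\log(K+1).$$
Sum over the $KZ$ labels. ∎

## Appendix E: Proof of Theorem 4

Add $m$ independent new MUs with the same distribution. We claim that all of them are idle in the enlarged game exactly when none of them exceeds a cutoff of the original $\mu^{\mathrm P}$.

If none does, then $\mu^{\mathrm P}$ remains stable, and they are idle by (F2). Conversely, suppose they are idle. A stable assignment of the enlarged game is then stable in the original one, and the new MUs exceed none of its cutoffs. By Lemma 1, they exceed no cutoff of $\mu^{\mathrm P}$ either.

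The enlarged game has exactly $d+m$ idle MUs. By symmetry, they form a uniformly random subset of this size. Therefore
$$\mathbb E\{r(\mathbf v(\mu^{\mathrm P}))^m\}=\binom{d+m}m\Big/\binom{K+m}m=\prod_{j=1}^m\frac{d+j}{K+j}.$$
These are the moments of $\mathrm{Beta}(d+1,N)$, and moments determine a law on $[0,1]$. This proves (8).

Almost surely $r(\mathbf v(\mu))>0$ for every stable $\mu$, because each factor is a continuous distribution function evaluated at one of its samples. Apply (4) with $\omega_1$ and $g=\mathbb 1\{r\in B,\ r>0\}/r$. The $\mathrm{Beta}(d+1,N)$ density divided by its argument is $K/d$ times the $\mathrm{Beta}(d,N)$ density. This gives (9). ∎

## Appendix F: Proof of Theorem 5

**An exact representation.** Let $d=K-N\ge1$. Every stable assignment fills all tasks, and there are $K!/d!$ such assignments. Fix one and index its pairs by their costs $x_1<\dots<x_N$.

The MU of pair $i$ blocks with task $j$ if its cost there lies in $(x_i,x_j)$. An idle MU blocks with task $j$ if its cost there is below $x_j$. The conditional probability of stability is thus
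$$\prod_{i<j}(1-x_j+x_i)\prod_i(1-x_i)^d.\tag{12}$$

Put $x_0=0$ and, for $1\le a\le N$,
$$g_a=x_a-x_{a-1},\qquad s_a=d+a-1,\qquad\lambda_a=s_a(K-s_a).$$
Counting the terms that contain each gap gives
$$\sum_{i<j}(x_j-x_i)+d\sum_ix_i=\sum_a\lambda_ag_a,\qquad\prod_a\lambda_a=\frac{N!\,(K-1)!}{(d-1)!}.$$
Let $\phi(t)=\max\{1-t,0\}\,e^t$, which lies in $[0,1]$ for $t\ge0$. Then (12) equals $R\exp(-\sum_a\lambda_ag_a)$, where
$$R=\prod_{i<j}\phi(x_j-x_i)\prod_i\phi(x_i)^d.$$

Let $\tilde{\mathbb E}$ denote expectation when $g_a=\xi_a/\lambda_a$ with independent standard exponential $\xi_a$. Sum over the assignments and the $N!$ orderings of their costs. For every measurable $G\ge0$,
$$\mathbb E\Big\{\sum_\mu G(x(\mu))\Big\}=\frac Kd\,\tilde{\mathbb E}\{R\,G(x)\}.\tag{13}$$
The constraint $x_N\le1$ is enforced because $R=0$ otherwise. Limits in probability below refer to this exponential model.

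**Part (a).** First,
$$\tilde{\mathbb E}\{x_N\}=\sum_a\frac1{\lambda_a}=O\Big(\frac{\log K}K\Big).\tag{14}$$
Since $\log\phi(t)=-\frac12t^2(1+O(t))$ near zero, we have $-\log R=\frac12\Phi(g)(1+O(x_N))$ for $x_N\le1/2$, where
$$\Phi(g)=\sum_{i<j}(x_j-x_i)^2+d\sum_ix_i^2.$$
This is a positive semidefinite quadratic form in $g$. Its matrix has entries $s_a(K-s_b)$ for $a\le b$. Using $\mathbb E\{\xi_a^2\}=2$,
$$\frac12\tilde{\mathbb E}\{\Phi\}=\sum_{a\le b}\frac1{(K-s_a)s_b}=\sum_{j=1}^N\frac1j\sum_{s=K-j}^{K-1}\frac1s.$$

The inner sum exceeds $-\log(1-j/K)$ by an amount between $0$ and $j/(K(K-j))$. Replacing it by this logarithm leaves a Riemann sum of the increasing function $-\log(1-t)/t$, which is $O(\log K)$ for $t\le1-1/K$. Consequently,
$$\frac12\tilde{\mathbb E}\{\Phi\}=\mathrm{Li}_2(N/K)+O\Big(\frac{\log K}K\Big).$$

Let $\bar g=\tilde{\mathbb E}\{g\}$. By independence and (14),
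$$\tilde{\mathbb E}\{\Phi(g)\}-\Phi(\bar g)=\tilde{\mathbb E}\{\Phi(g-\bar g)\}=\sum_a\frac1{\lambda_a}\to0.$$
Since $\sqrt\Phi$ is a seminorm and $\Phi(\bar g)$ is bounded, $\frac12\Phi(g)-\mathrm{Li}_2(N/K)\to0$ in probability. Hence
$$R-e^{-\mathrm{Li}_2(N/K)}\to0\quad\text{in probability}\tag{15}$$
along every sequence $N=N(K)<K$. As $0\le R\le1$, (13) with $G=1$ proves (a).

**Part (b).** Let $K=N=n$. Subtract the smallest assigned cost from the other $n-1$, and call the results $x_1<\dots<x_{n-1}$. The probability of stability is then (12) for $n$ MUs and $n-1$ tasks. The smallest cost ranges over an interval of length $1-x_{n-1}$. There are $n!$ assignments and $n!$ orderings, and $\prod_a\lambda_a=((n-1)!)^2$. Thus
$$\mathbb E\{S\}=n^2\,\tilde{\mathbb E}\{(1-x_{n-1})R\}.$$
Apply (14), (15) and $\mathrm{Li}_2(1)=\pi^2/6$.

**Part (c).** Condition on a stable assignment with costs $x$, as in Appendix B. Let $Q$ be the $N\times N$ matrix with entries $Q_{z,y}=\mathbb P(f_\mu(z)=y)$, and let $r=\prod_z(1-x_z)$.

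By the directed matrix-tree theorem, $f_\mu$ is acyclic with probability $\det(\mathbf I-Q)$, which is at least $r$ by Lemma 2. Likewise, the probability that no cycle avoids $y$ is the principal minor omitting $y$. Subtract the first probability from the second and sum over $y$. Cramer's rule gives
$$\mathbb E\{\ell(f_\mu)\mid x,\text{ stable}\}=\det(\mathbf I-Q)\,\tau,\qquad\tau=\operatorname{tr}(\mathbf I-Q)^{-1}-N.\tag{16}$$

Let $p_z=\prod_y(1-(x_y-x_z)^+)$ be the probability that the MU of pair $z$ does not block. Then $Q_{z,z}=0$, and for $y\ne z$,
$$p_zQ_{z,y}=\int_0^{\min\{x_z,x_y\}}\prod_{j\ne y,z}\big(1-(x_j-t)^+\big)\,dt,\qquad p_zQ_{z,0}=\frac r{1-x_z}.$$
The first expression is symmetric in $y$ and $z$. So $Q$ is self-adjoint for the weights $p_z$. Its row sums are below one, so its eigenvalues $\kappa_1\ge\dots\ge\kappa_N$ lie in $(-1,1)$. They sum to zero, and therefore
$$\tau=\sum_i\frac{\kappa_i^2}{1-\kappa_i}\ge\max\Big\{0,\ \frac1{1-\kappa_1}-2\Big\}.$$
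Let $\bar p=\frac1N\sum_zp_z$. The Rayleigh quotient of the constant vector gives $1-\kappa_1\le r/((1-x_N)\bar p)$. Combining Lemma 1, (13) and (16),
$$\mathbb E\{M\}\ge\frac Kd\,\tilde{\mathbb E}\Big\{R\,\big((1-x_N)\bar p-2r\big)^+\Big\}.\tag{17}$$

Now let $d=o(K)$. Where $x_N\le1$, we have $r\le\exp(-\sum_zx_z)=\exp(-\sum_a\xi_a/s_a)$. The last expression has mean $\prod_as_a/(s_a+1)=d/K\to0$.

For every $z\ge3N/4$,
$$1-p_z\le\sum_{y>z}(x_y-x_z)=\sum_{a>z}\frac{\xi_a}{s_a}\le\frac4{3N}\sum_{a>3N/4}\xi_a.$$
The right side tends to $1/3$ in probability. Hence $\bar p\ge1/8$ with probability tending to one. With (14) and (15), the expectation in (17) is at least $e^{-\pi^2/6}/8-o(1)$, which exceeds $1/50$ for large $K$. ∎
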